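# Lock-Free Variance Reduction without Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) needs only a quadratic *upper* bound on the loss, whereas the analyses of variance reduction assume Lipschitz gradients. The two conditions agree for convex losses. For non-convex losses the first is much weaker: it admits clustering losses, truncated losses and arbitrary concave kinks. We determine, up to logarithmic factors, the complexity of finding a point with gradient norm $\epsilon$ under the upper bound alone. For losses with bounded gradients in any dimension $d$ above a polylogarithmic threshold, it is
$$\tilde\Theta\big(\min\{\sqrt d\,\epsilon^{-3},\ \epsilon^{-4}\}\big).$$
Thus the $\epsilon^{-3}$ rate of smooth variance reduction survives discontinuous gradients, at an unavoidable price of $\sqrt d$. Our method has lock-free inner loops, tolerates over-writing and has linear speedup. The lower bound holds for all randomized algorithms in the standard two-point sampling model.

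## 1 Introduction

Training a model on $n$ instances usually means solving
$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where $n$ is so large that the losses $f_i$ can only be sampled. Convergence proofs for (1) start from one of two inequalities:
$$f_i(b)\le f_i(a)+\nabla f_i(a)^T(b-a)+\tfrac L2\|b-a\|^2,\tag{2}$$
$$\|\nabla f_i(b)-\nabla f_i(a)\|\le L\|b-a\|.\tag{3}$$

Zhao, Zhang and Li (2017) studied the lock-free methods Hogwild! (Recht et al. 2011) and AsySVRG (Zhao and Li 2016) on non-convex problems. They concluded that variance reduction beats plain SGD even when threads over-write one another. Their Assumption 1 presents (2) and (3) as equivalent, and their proofs use (3). The equivalence holds for convex losses but fails in general, as $-|w|^{3/2}$ shows. In this paper we ask whether their conclusion holds under (2).

We call (2) *one-sided smoothness*; it is also known as semiconcavity. Unlike (3), it is preserved by pointwise minima and by subtracting any convex function. It therefore covers:

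- truncated smooth losses;
- models that charge each instance for the best of several predictions;
- the $k$-means loss $\min_a\frac12\|w_a-x_i\|^2$, whose Huber version also has bounded gradients.

In these examples the gradient jumps, so $\nabla f_i(b)-\nabla f_i(a)$ need not be small when $b$ is close to $a$. The usual argument for variance reduction then fails at its first step.

Let the gradients be bounded by $V$ and the initial gap by $\Delta$. The analysis of SGD by Ghadimi and Lan (2013) uses only (2), and reaches gradient norm $\epsilon$ with $O(V^2L\Delta\epsilon^{-4})$ samples. Under (3), SVRG needs $O(n+n^{2/3}L\Delta\epsilon^{-2})$ gradients (Reddi et al. 2016; Allen-Zhu and Hazan 2016). Under a mean-square version of (3), recursive and nested estimators need about $\epsilon^{-3}$ samples (Fang et al. 2018; Zhou, Xu and Gu 2018), which is optimal (Arjevani et al. 2023). Fradin et al. (2025) weaken this version to lower moments, but keep a Lipschitz condition.

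The closest work concerns stochastic difference-of-convex (DC) programs. The variance-reduced DC methods of Nguyen et al. (2025) and Chayti and Jaggi (2026) reach $\epsilon^{-3}$ when the sampled concave part has Lipschitz gradients on average. For non-smooth concave parts, the known guarantees are $\epsilon^{-4}$ or slower (Xu et al. 2019; Hu et al. 2024). For general Lipschitz losses, Cutkosky, Mehta and Orabona (2023) need $O(\delta^{-1}\epsilon^{-3})$ samples to make an *average* of gradients over a $\delta$-ball small. This is again $\epsilon^{-4}$ at the scale $\delta=\epsilon/L$ of one gradient step. We know of no published bound below $\epsilon^{-4}$ under (2) and bounded gradients alone.

Our contributions are the following.

- We give a method that needs $O(\sqrt d\,VL\Delta\,\epsilon^{-3}\log^2(V/\epsilon))$ samples under (2), for small $\epsilon$. It controls the true gradient at the output point.
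- Its inner loops are lock-free in the over-writing model of Zhao, Zhang and Li. It needs no delay bound and has linear speedup.
- We prove the lower bound $\Omega\big(L\Delta\epsilon^{-2}\min\{\sqrt d\,V/\epsilon,\ V^2/\epsilon^2\}\big)$ for every $d\ge C\log^2(V/\epsilon)$. The method is therefore optimal up to logarithms, and SGD is optimal once $d\gtrsim V^2/\epsilon^2$.
- In high dimension, no algorithm has a finite-sum bound of order $n^{2/3}\epsilon^{-2}$ under (2). Full gradient descent is optimal there.

The main new observation is that the slack in (2) is extra descent. After a suitable random perturbation, this descent pays for all the jumps of all the sample gradients along the trajectory. Hence $\nabla f_i(w_t)$ has small total variation, although $\nabla f_i$ is discontinuous.

Several ingredients come from earlier work. Nested snapshots are due to Zhou, Xu and Gu (2018), a tree-shaped estimator appears in Arora et al. (2023), and our batch sizes follow multilevel Monte Carlo (Giles 2008). The perturbation is related to randomized smoothing (Duchi, Bartlett and Wainwright 2012) and to exponential random scaling (Zhang and Cutkosky 2024). Chains whose links must be discovered in order underlie the lower bounds of Carmon et al. (2020) and Arjevani et al. (2023), which use a fresh direction for each link. Low-dimensional lower bounds for exact smooth oracles appear in arXiv:2612.42959. Our construction must reuse a few blocks of coordinates while making every link expensive to sample.

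## 2 Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm. For an integer $t\ge1$, $\nu(t)$ is the largest $k$ such that $2^k$ divides $t$, and $\nu(0)=\infty$. Since the losses may have kinks, we write $g_i$ for the gradient returned by the oracle.

**Assumption 1.** Each $f_i$ comes with a Borel map $g_i:\mathbb R^d\to\mathbb R^d$ such that, for all $a,b$,
$$S_i(b,a):=f_i(a)+g_i(a)^T(b-a)+\tfrac L2\|b-a\|^2-f_i(b)\ \ge 0 .$$

**Assumption 2.** $\|g_i(w)\|\le V$ for all $i$ and $w$, and $f(w_0)-\inf f\le\Delta$.

Let $g$ and $S$ be the averages of $g_i$ and $S_i$ over $i$. Assumption 1 says that $\frac L2\|w\|^2-f_i(w)$ is convex with subgradient $Lw-g_i(w)$. This has two consequences.

- The function $f$ is differentiable almost everywhere, and $\nabla f=g$ wherever it is differentiable.
- The function $S_i(\cdot,a)$ is convex and non-negative. A subgradient at $b$ is
$$g_i(a)-g_i(b)+L(b-a).\tag{4}$$

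An *$\epsilon$-solution* is a random point $\hat w$ at which $f$ is almost surely differentiable and which satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. Our $\epsilon^2$ is the $\epsilon$ of Zhao, Zhang and Li.

We use the two-point model of Arjevani et al. (2023). A *sample* is a fresh uniform index $i$, for which the algorithm may evaluate $(f_i,g_i)$ at two points.

The next lemma takes the place of (3).

**Lemma 1.** Let $\zeta=\rho\sqrt X\,Z$, where $X\sim\mathrm{Exp}(1)$ and $Z\sim N(0,I_d)$ are independent. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2=d\rho^2$. For every convex $\phi:\mathbb R^d\to[0,\infty)$ with a Borel subgradient map $\phi'$,
$$\mathbb E\|\phi'(\zeta)\|\le\frac6\rho\,\mathbb E\phi(\zeta).$$

*Proof.* The two moments are immediate. Let $Z'$ be an independent copy of $Z$ and let $s=\rho/\sqrt2$. Convexity and non-negativity give $\phi(a+sZ')\ge\max\{0,s\,\phi'(a)^TZ'\}$. Therefore
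$$\mathbb E\phi(a+sZ')\ge s\|\phi'(a)\|/\sqrt{2\pi}\quad\text{for every }a.$$
Take $a=\zeta$. The vector $\zeta+sZ'$ has the law of $\rho\sqrt{X+1/2}\,Z$. The density of $X+1/2$ is at most $\sqrt e$ times that of $X$, so $\mathbb E\phi(\zeta+sZ')\le\sqrt e\,\mathbb E\phi(\zeta)$. Finally, $2\sqrt{\pi e}<6$. ∎

## 3 Perturbed Nested SVRG for One-Sided Smooth Problems

Algorithm 1 runs on $p$ threads. Iteration $t$ has level $k(t)=\min\{\nu(t),J\}$. A top-level iteration estimates the gradient from scratch. An iteration of level $k<J$ corrects the estimate made $2^k$ iterations earlier. Only $J+1$ snapshots need to be stored.

> **Algorithm 1** (Perturbed Nested SVRG)
>
> For $t=0,1,\dots,T-1$, with $k=k(t)$:
>
> 1. If $k=J$, let $a_i=g_i(w_t)$ and $\bar v=0$. Otherwise let $a_i=g_i(w_t)-g_i(w_{t-2^k})$ and $\bar v=v_{t-2^k}$.
> 2. Set the shared vector $u$ to $0$. Each thread repeats $M_k/p$ times, without locks: draw $i$, compute $a_i$, and write $u\leftarrow u+a_i/M_k$.
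> 3. When all threads have finished, set $v_t=\bar v+u$ and $w_{t+1}=w_t-\eta v_t+\zeta_t$, where $\zeta_t$ is a fresh copy of $\zeta$ from Lemma 1.
>
> Output one of $w_1,\dots,w_{T-1}$, chosen uniformly at random.

We describe over-writing as Zhao, Zhang and Li do. At the end of step 2,
$$u=\frac1{M_k}\sum_{m=1}^{M_k}B_{t,m}\,a_{i_{t,m}},$$
where $B_{t,m}$ is a diagonal $0/1$ matrix that marks the surviving coordinates of the $m$-th write.

**Assumption 3.** Given all earlier iterations and earlier writes, $i_{t,m}$ is uniform and independent of $B_{t,m}$. Moreover, $B_{t,m}$ has conditional mean $B$, a fixed matrix with $\alpha I\preceq B\preceq I$ and $\alpha>0$.

The algorithm does not need to know $B$. Serial or atomic execution is the case $\alpha=1$. No delay bound is needed, because the gradients of an inner loop are evaluated at fixed points.

For $0<\epsilon\le\min\{V,\sqrt{L\Delta}\}$, we take
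$$\theta=\frac{\sqrt\alpha\,\epsilon}{3},\quad \eta=\frac1{2L},\quad \rho=\frac{\theta}{L\sqrt d},\quad T=\Big\lceil\frac{4L\Delta}{\theta^2}\Big\rceil,\quad J=\max\Big\{0,\Big\lceil\log_2\frac{V}{\sqrt d\,\theta}\Big\rceil\Big\}.$$
The batch sizes are the least multiples of $p$ with
$$M_k\ge\frac{8J2^k\sqrt d\,V}{\theta}\quad(k<J),\qquad M_J\ge\frac{V^2}{\theta^2}.\tag{5}$$

Write $\|x\|_*^2=x^TB^{-1}x\ge\|x\|^2$ and $e_t=v_t-Bg(w_t)$. The analysis relates three quantities:
$$\mathcal E=\sum_{t=0}^{T-1}\mathbb E\|e_t\|_*^2,\qquad U=3T\theta^2+\mathcal E,\qquad \mathrm{TV}=\sum_{t=0}^{T-1}\frac1n\sum_{i=1}^n\mathbb E\|g_i(w_{t+1})-g_i(w_t)\|.$$
All are finite, since $\|v_t\|\le(2J+1)V$. We begin with a descent inequality that keeps the slack $S$.

**Lemma 2.**
$$\sum_{t=0}^{T-1}\mathbb E\Big[\alpha\|g(w_t)\|^2+\tfrac12\|v_t\|^2+4L\,S(w_{t+1},w_t)\Big]\le U.$$

*Proof.* By the definition of $S$ and the moments of $\zeta_t$,
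$$4L\,\mathbb E[f(w_{t+1})-f(w_t)]=\mathbb E\big[-2g(w_t)^Tv_t+\tfrac12\|v_t\|^2+2\theta^2-4L\,S(w_{t+1},w_t)\big].$$
Expanding $\|e_t\|_*^2$ gives
$$-2g(w_t)^Tv_t=\|e_t\|_*^2-\|v_t\|_*^2-g(w_t)^TBg(w_t)\le\|e_t\|_*^2-\|v_t\|^2-\alpha\|g(w_t)\|^2 .$$
Sum over $t$ and use $4L\Delta\le T\theta^2$. ∎

The slack now bounds the total variation of the sample gradients.

**Lemma 3.** $\mathrm{TV}\le 2\sqrt d\,U/\theta$.

*Proof.* Condition on everything before $\zeta_t$ is drawn. Apply Lemma 1 to $\phi(\zeta)=S_i(w_t-\eta v_t+\zeta,\,w_t)$, with the subgradient (4). Taking expectations,
$$\mathbb E\|g_i(w_{t+1})-g_i(w_t)\|\le L\,\mathbb E\|w_{t+1}-w_t\|+\frac{6L\sqrt d}{\theta}\,\mathbb E S_i(w_{t+1},w_t).$$
We have $L^2\,\mathbb E\|w_{t+1}-w_t\|^2=\frac14\mathbb E\|v_t\|^2+\theta^2$. Since $x\le x^2/(2\theta)+\theta/2$, the first term on the right is at most $\theta+\mathbb E\|v_t\|^2/(8\theta)$. Average over $i$, sum over $t$ and apply Lemma 2:
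$$\mathrm{TV}\le T\theta+\frac{3\sqrt d}{2\theta}\,U .$$
The claim follows from $T\theta\le U/(3\theta)$. ∎

Conversely, the total variation bounds the error of the estimator.

**Lemma 4.** $\mathcal E\le T\theta^2+\dfrac{\theta}{4\sqrt d}\,\mathrm{TV}$.

*Proof.* For an iteration $s$ of level $k$, let $\xi_s=u-B\cdot\frac1n\sum_ia_i$ be the error of its inner loop. By Assumption 3, $\xi_s$ is an average of $M_k$ martingale differences. The conditional mean of $B_{s,m}B^{-1}B_{s,m}$ is $I$, so
$$\mathbb E\|\xi_s\|_*^2\le\frac1{M_k}\cdot\frac1n\sum_i\mathbb E\|a_i\|^2.\tag{6}$$

If $k(t)=J$ then $e_t=\xi_t$, and otherwise $e_t=e_{t-2^{k(t)}}+\xi_t$. Thus $e_t$ is a sum of distinct $\xi_s$, exactly one of which has level $J$. These terms are orthogonal in expectation. By (5) and (6), the level-$J$ terms contribute at most $T\theta^2$ to $\mathcal E$.

A term $\xi_s$ of level $k<J$ occurs in $e_t$ only for $s\le t<s+2^k$. For such an $s$, Assumption 2 gives
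$$\|a_i\|^2\le2V\|a_i\|\le2V\sum_{t=s-2^k}^{s-1}\|g_i(w_{t+1})-g_i(w_t)\|.$$
For fixed $k$, these ranges of $t$ are disjoint. Level $k$ therefore contributes at most
$$\frac{2^{k+1}V}{M_k}\,\mathrm{TV}\le\frac{\theta}{4J\sqrt d}\,\mathrm{TV}.$$
Sum over the $J$ levels. ∎

**Theorem 1.** Under Assumptions 1–3 and with the parameters above, Algorithm 1 outputs an $\epsilon$-solution.

*Proof.* Lemmas 3 and 4 give $\mathcal E\le T\theta^2+U/2$. Hence $U\le4T\theta^2+U/2$, that is, $U\le8T\theta^2$. By Lemma 2 and $T\ge36$,
$$\frac1{T-1}\sum_{t=1}^{T-1}\mathbb E\|g(w_t)\|^2\le\frac{8T}{9(T-1)}\,\epsilon^2\le\epsilon^2 .$$
For $t\ge1$ the point $w_t$ has a density. So $f$ is almost surely differentiable there, with $\nabla f(w_t)=g(w_t)$. ∎

### Computation Complexity

Let $p\le\min\{\sqrt d\,V/\theta,\ V^2/\theta^2\}$, so that rounding at most doubles the batches in (5).

Level $k<J$ occurs at most $T/2^k$ times. The lower levels together thus use $O(TJ^2\sqrt d\,V/\theta)$ samples. Level $J$ occurs at most $T/2^J+1$ times, and $2^J\ge\max\{1,V/(\sqrt d\,\theta)\}$. When $J\ge1$ we also have $J^2=O(V/(\sqrt d\,\theta))$. The total number of samples is therefore
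$$O\left(\frac{V^2}{\alpha\epsilon^2}+\frac{L\Delta}{\alpha\epsilon^2}\min\left\{\frac{\sqrt d\,V}{\sqrt\alpha\,\epsilon}\log^2\!\Big(2+\frac{V}{\sqrt{\alpha d}\,\epsilon}\Big),\ \frac{V^2}{\alpha\epsilon^2}\right\}\right).\tag{7}$$
The first term is dominated by the second when $\epsilon\le L\Delta/V$.

Each thread processes a $1/p$ fraction of the samples, so the speedup is linear. As in AsySVRG, the threads meet at the end of each inner loop. Step 3 adds $O(d)$ operations per iteration, the cost of writing one gradient.

## 4 Lower Bound for One-Sided Smooth Problems

We now show that (7) is optimal up to logarithms for constant $\alpha$.

The hard function passes through $N$ stages, and entering stage $l$ requires a random key $s_l$. An even-numbered key is revealed by the preceding stage. An odd-numbered key is stored in a table of concave kinks, from which a query reads at most one bit. A binary counter lets all the stages share $O(\log N)$ blocks of coordinates.

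**Variables and keys.** Let $N=2^m-1$, $K=2^{m-1}$ and $n\ge D$. The variable is $x=(y,z_0,\dots,z_{m-1})$, with $y\in\mathbb R^D$ and $z_k\in\mathbb R^{D'}$.

For $1\le l\le N$, let $x^{(l)}=y$ if $l$ is odd and $x^{(l)}=z_{\nu(l)}$ if $l$ is even. The key $s_l$ is an independent uniform sign vector in that block, scaled to unit length. There are $K$ odd keys. We say that $x$ *matches* key $l$ if
$$s_l^Tx^{(l)}>\tfrac12\|x^{(l)}\|.$$
By Hoeffding's inequality, a fixed $x$ matches an odd key with probability at most $e^{-D/8}$, and an even key with probability at most $e^{-D'/8}$.

For even $l$, put $u_l=s_l$. For odd $l$, fix unit vectors $u_l\in\mathbb R^{D'}$ with pairwise inner products at most $1/2$. They exist when $N^2e^{-D'/8}<1$, by the same inequality.

**Stages.** Let $r(a)=\sqrt{1+\|a\|^2}$, $R=700$ and $R_l=R\,2^{\nu(l)/2}$. Define
$$W_l(x)=\min\big\{0,\ 4r(z_{\nu(l)}-R_lu_l)+2r(z_{\nu(l)})-4R_l-7\big\},\qquad W_{N+1}=0,$$
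$$\Gamma_l(x)=16R\,2^{\nu(l)}\min\big\{1,\ \mathrm{dist}(x^{(l)},Y_l)^2/\delta_l^2\big\}.$$
Here

- for even $l$, $Y_l=\{a:\|a-R_ls_l\|\le2\}$ and $\delta_l=R_l/2$;
- for odd $l$, $Y_l=\{a:\|2a/r(a)-s_l\|\le1/2\}$ and $\delta_l=1/8$.

The term $W_l$ pulls $z_{\nu(l)}$ towards $R_lu_l$. The term $\Gamma_l$ penalizes points that do not hold key $l$.

Let $A(0)=\emptyset$ and $A(j)=A(j-2^{\nu(j)})\cup\{j\}$. The values $\nu(l)$ for $l\in A(j)$ are distinct, and they are the positions of the ones in the binary expansion of $j$. Also, $A(j+1)\subseteq A(j)\cup\{j+1\}$. With $b_j=\sum_{l=1}^j(2R_l+8)$, put
$$\psi_j=W_{j+1}-b_j+\sum_{l\in A(j)}\Gamma_l,\qquad \Phi(x)=2r(y)+\sum_{k=0}^{m-1}r(z_k)+\min_{0\le j\le N}\psi_j(x).$$
Let $j(x)$ be the least index that attains this minimum.

**Table and losses.** For $1\le i\le D$, let
$$h_i(x)=\max\Big\{\sqrt D\,|y_i|+\tfrac9{40}\|z_0\|,\ \ \max_{l\text{ odd}}\big(Ds_{l,i}\,y_i+\tfrac14u_l^Tz_0\big)\Big\}.$$
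The losses are $F_i=\Phi-\frac nDh_i$ for $i\le D$, and $F_i=\Phi$ for $D<i\le n$. Their average is $F=\Phi-H$, where $H=\frac1D\sum_{i\le D}h_i$.

In this section and the appendix, $\nabla$ of a minimum or maximum means the gradient of the first branch that attains it. For a distance we use the lexicographically first nearest point, and for a norm at the origin we use $0$. Sums are differentiated term by term. This defines the oracle.

The following three lemmas are proved in the appendix.

**Lemma 5.** There is an absolute constant $C_0$ such that the $F_i$ satisfy Assumption 1 with $L=C_0$, and
$$\|\nabla F_i\|\le C_0\sqrt N+2n/\sqrt D,\qquad F(0)-\inf F\le C_0N.$$

**Lemma 6.** If $j(x)<N$, then $\|\nabla F(x)\|>1/4$.

**Lemma 7.** Let $0\le q<N$. Suppose that $x$ matches neither key $q+1$ nor any even key $l>q+1$. Then $j(x)\le q$.

We also need the fact that a query reads at most one bit of the table. Since $|Ds_{l,i}|=\sqrt D$, entry $l$ can exceed the first term of $h_i$ only if $u_l^Tz_0>0.9\|z_0\|$. Two such entries would give $\|u_l+u_{l'}\|>1.8$, whereas $\|u_l+u_{l'}\|^2\le3$. Therefore:

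$(\ast)$ At most one entry exceeds the first term of $h_i$. The pair $(h_i(x),\nabla h_i(x))$ is determined by $x$ and at most one sign $s_{l,i}$, where $l$ depends only on $z_0$.

**Lemma 8.** Consider a deterministic algorithm that makes at most $Q$ queries $(x,i)$, counting its output $\hat x$ as a last, unanswered query. Suppose that at most $DK/16$ of the answered queries have $i\le D$, and that $\min\{D,D'\}\ge16\ln(8NQ)$. Then $j(\hat x)=N$ with probability at most $1/4$ over the keys.

*Proof.* We define a simulated run with a counter $q$, initially $0$. At a query $x$, while $q<N$ and $x$ matches key $q+1$, we *open* that key and increase $q$ by one. We then answer with $\min_{j\le q}\psi_j$ in place of $\min_{j\le N}\psi_j$.

*The simulation is usually correct.* Call a query bad if it matches an even key $l>q+1$, where $q$ is the updated counter. Fix an even $l$. The simulation with its counter capped at $l-2$ never uses $s_l$, so its queries are independent of $s_l$. Any query that is bad because of $l$ is also a query of this capped simulation. A bad query thus occurs with probability at most $NQe^{-D'/8}\le1/8$.

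If there is no bad query, Lemma 7 shows that the simulated and true runs coincide. It also shows that $j(\hat x)$ is at most the final value of $q$.

*The counter rarely reaches $N$.* Fix the even keys. A tuple of odd keys for which the counter reaches $N$ can be described by three items:

1. for each odd key, the number of the query that opens it;
2. for each odd key, its position in the list of sign vectors matched by that query;
3. the signs read from the table, in order.

These items allow the simulated run to be replayed. At each query, the first two items give the newly opened odd keys, and hence the new counter. The answer depends only on opened odd keys, even keys, the fixed vectors $u_l$, and at most one sign by $(\ast)$. So the description determines the tuple.

There are at most $Q^K\,(2^De^{-D/8})^K\,2^{DK/16}$ descriptions and $2^{DK}$ tuples. The counter therefore reaches $N$ with probability at most
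$$\big(Qe^{-D/8}2^{D/16}\big)^K\le\big(Qe^{-D/16}\big)^K\le1/8.$$
Adding the two probabilities proves the lemma. ∎

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose that $L\Delta\le V^2$, $\epsilon\le c\sqrt{L\Delta}$ and $d\ge C\log^2(V/\epsilon)$. Any randomized algorithm that returns an $\epsilon$-solution for every problem on $\mathbb R^d$ satisfying Assumptions 1 and 2 needs, in the worst case, at least
$$c\,\frac{L\Delta}{\epsilon^2}\min\left\{\frac{\sqrt d\,V}{\epsilon},\ \frac{V^2}{\epsilon^2}\right\}$$
samples.

*Proof.* Let $N=2^m-1$ be the largest number of this form with $N\le L\Delta/(12C_0\epsilon)^2$. Take
$$D=\Big\lfloor\min\Big\{\frac d2,\Big(\frac V{24\epsilon}\Big)^2\Big\}\Big\rfloor,\qquad D'=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt D\,V}{24\epsilon}\Big\rfloor\ge D .$$
The construction uses $D+mD'\le d$ coordinates and ignores the rest. Translate so that $w_0=0$, and set
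$$f_i(w)=\frac{36C_0\epsilon^2}{L}\,F_i\Big(\frac{Lw}{6C_0\epsilon}\Big),\qquad\text{so that } g_i=6\epsilon\,\nabla F_i .$$
By Lemma 5, Assumption 1 holds with constant $L$, the initial gap is at most $\Delta$, and $\|g_i\|\le\frac12\sqrt{L\Delta}+\frac12V\le V$.

Suppose that an algorithm uses at most $nK/256$ samples. It then makes at most $Q=\lfloor nK/128\rfloor+1$ queries. Both $m$ and $\ln(8NQ)$ are $O(\log(V/\epsilon))$. Hence $\min\{D,D'\}\ge16\ln(8NQ)$ for suitable $c$ and $C$. This also ensures that the vectors $u_l$ exist.

Draw the sequence of indices in advance. By Markov's inequality, with probability at least $7/8$ at most $DK/32$ of them satisfy $i\le D$. In that case at most $DK/16$ queries read the table. Condition on such a sequence and on the algorithm's coins, and apply Lemmas 8 and 6. Averaging over the keys as well,
$$\mathbb E\|g(\hat w)\|^2\ge\frac78\cdot\frac34\cdot\Big(\frac{6\epsilon}4\Big)^2>\epsilon^2 .$$
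The algorithm therefore fails for some fixed choice of keys. Finally, $nK$ has the order stated in the theorem. ∎

Together, (7) and Theorem 2 give the main result.

**Corollary 1.** Suppose that $L\Delta\le V^2$, $\epsilon\le cL\Delta/V$ and $d\ge C\log^2(V/\epsilon)$. The minimax number of samples for an $\epsilon$-solution is
$$\frac{L\Delta}{\epsilon^2}\min\left\{\frac{\sqrt d\,V}{\epsilon},\ \frac{V^2}{\epsilon^2}\right\},$$
up to a factor $O\big(\log^2(2+V/(\sqrt d\,\epsilon))\big)$. For constant $\alpha$, Algorithm 1 attains it despite over-writing.

The same construction applies when the algorithm chooses its own indices and no gradient bound is imposed, as in the analysis of AsySVRG.

**Corollary 2.** For suitable absolute constants $c,C>0$, suppose that $\epsilon\le c\sqrt{L\Delta}$, $n\ge C\log(L\Delta/\epsilon^2)$ and $d\ge2n+C\log^2(nL\Delta/\epsilon^2)$. Under Assumption 1 and $f(w_0)-\inf f\le\Delta$, finding an $\epsilon$-solution requires $\Omega(nL\Delta/\epsilon^2)$ evaluations of component gradients, even with adaptively chosen indices.

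*Proof.* Take $D=n$, and keep $N$, $D'$ and the scaling from Theorem 2. An algorithm that makes at most $nK/16$ evaluations satisfies the conditions of Lemma 8 once its coins are fixed. By Lemma 6, $\mathbb E\|g(\hat w)\|^2\ge\frac34(6\epsilon/4)^2>\epsilon^2$ on average over the keys. ∎

Gradient descent with the perturbation of Algorithm 1 matches this bound, by Lemma 2 with $v_t=g(w_t)$ and $B=I$. So the $n^{2/3}$ guarantee of AsySVRG depends on (3): under (2), no method can achieve it in all dimensions.

## 5 Conclusion

Under a one-sided quadratic bound, variance reduction beats SGD when the dimension is below $V^2/\epsilon^2$ by more than logarithmic factors, and it cannot do so above that threshold. The optimal complexity is $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-4}\})$, and it can be reached with lock-free inner loops.

The results have the following limits. A squared logarithm separates the two bounds. The lower bound needs $d\gtrsim\log^2(V/\epsilon)$ and $L\Delta\le V^2$. It concerns the gradient itself, not weaker notions of stationarity that average gradients across a kink. The over-writing model is assumed rather than derived from hardware. Convex kinks, such as that of the hinge loss, are outside Assumption 1.

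## References

- Allen-Zhu, Z., and Hazan, E. 2016. Variance reduction for faster non-convex optimization. *ICML*.
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.
- Arora, R.; Bassily, R.; González, T.; Guzmán, C.; Menart, M.; and Ullah, E. 2023. Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Chayti, E. M., and Jaggi, M. 2026. Stochastic difference-of-convex optimization with momentum. *TMLR*. arXiv:2510.17503.
- Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Duchi, J.; Bartlett, P.; and Wainwright, M. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* 22.
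- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- Fradin, A.; Sadiev, A.; Condat, L.; and Richtárik, P. 2025. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
- Ghadimi, S., and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Hu, Q.; Qi, Q.; Lu, Z.; and Yang, T. 2024. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577.
- Nguyen, A. D.; Yurtsever, A.; Sra, S.; and Toh, K.-C. 2025. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657.
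- Recht, B.; Ré, C.; Wright, S.; and Niu, F. 2011. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NIPS*.
- Reddi, S.; Hefny, A.; Sra, S.; Póczos, B.; and Smola, A. 2016. Stochastic variance reduction for nonconvex optimization. *ICML*.
- Xu, Y.; Qi, Q.; Lin, Q.; Jin, R.; and Yang, T. 2019. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*.
- Zhang, Q., and Cutkosky, A. 2024. Random scaling and momentum for non-smooth non-convex optimization. *ICML*.
- Zhao, S.-Y., and Li, W.-J. 2016. Fast asynchronous parallel stochastic gradient descent: A lock-free approach with convergence guarantee. *AAAI*.
- Zhao, S.-Y.; Zhang, G.-D.; and Li, W.-J. 2017. Lock-free optimization for non-convex problems. *AAAI*. arXiv:1612.03441.
- Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

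## Appendix

We use $\nabla r(a)=a/r(a)$, $\nabla^2r\preceq I$ and the following three estimates.

**(a)** We always have $-2R_l-7\le W_l\le0$. If $l$ is even and $x$ does not match key $l$, then $W_l(x)\ge-7$.

Indeed, with $z=z_{\nu(l)}$, the triangle inequality gives $4\|z-R_lu_l\|+2\|z\|\ge2R_l$. In the unmatched case, $\|z-R_lu_l\|\ge R_l-u_l^Tz\ge R_l-\|z\|/2$, so the same sum is at least $4R_l$.

**(b)** If $x$ does not match key $l$, then $\Gamma_l(x)=16R\,2^{\nu(l)}$.

Let $a=x^{(l)}$. For even $l$,
$$\|a-R_ls_l\|^2\ge\|a\|^2-R_l\|a\|+R_l^2\ge\tfrac34R_l^2,$$
so $\mathrm{dist}(a,Y_l)\ge\frac{\sqrt3}2R_l-2\ge\delta_l$.

For odd $l$, every $a'\in Y_l$ has norm at least $1/4$ and makes an angle of at most $30^\circ$ with $s_l$. The vector $a$ is either zero or makes an angle of at least $60^\circ$ with $s_l$. Hence $\|a-a'\|\ge\|a'\|/2\ge\delta_l$.

**(c)** If $\pi$ is a multiple of $2^{k+1}$ and $\pi\le j<\pi+2^{k+1}$, then $b_j-b_\pi\le12R\,2^k$.

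Indeed, $2R_l+8\le3R_l$, and exactly $2^{k-h}$ integers $l\in(\pi,\pi+2^{k+1})$ have $\nu(l)=h$ for each $h\le k$. It remains to note that $\sum_{h=0}^k2^{k-h}2^{h/2}\le4\cdot2^k$.

### Proof of Lemma 5

A minimum of functions that satisfy Assumption 1 with a common constant also satisfies it, using the gradient of an attaining branch. Thus $W_l$ satisfies Assumption 1 with constant $6$. A squared distance is a minimum of quadratics, so $\Gamma_l$ satisfies it with constant $32R\,2^{\nu(l)}/\delta_l^2\le2048R$.

The terms $\Gamma_l$ with $l\in A(j)$ act on different blocks. Hence every $\psi_j$, and then $\Phi$, satisfies Assumption 1 with an absolute constant. Subtracting the convex function $\frac nDh_i$ preserves that constant.

Next, $\|\nabla W_l\|\le6$ and $\|\nabla\Gamma_l\|\le32R\,2^{\nu(l)}/\delta_l=O(2^{\nu(l)/2})$. Summing squares over the blocks gives $\|\nabla\Phi\|=O(\sqrt N)$. Also $\|\nabla h_i\|\le2\sqrt D$, which proves the gradient bound.

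Finally, $H\le\|y\|+\|z_0\|/4$, so $F\ge\min_j\psi_j$. By (a) and (c), this minimum is at least $-O(N)$. On the other hand, $F(0)\le m+2$. ∎

### Proof of Lemma 6

Suppose that $j=j(x)<N$ and $\|\nabla F(x)\|\le1/4$. Let $l=j+1$ and $z=z_{\nu(l)}$.

The binary digit of $j$ in position $\nu(l)$ is zero. So no penalty $\Gamma_{l'}$ in $\psi_j$ acts on $z$, and none acts on $y$ if $l$ is odd. The gradient of $H$ in any $z$-block has norm at most $1/4$. Hence
$$\|\nabla r(z)+\nabla W_l(x)\|\le1/2 .$$

Suppose that the branch $0$ of $W_l$ is selected. Then $\|z\|/r(z)\le1/2$, so $r(z)\le2/\sqrt3$. Since $r(z-R_lu_l)\le r(z)+R_l$, the other branch is at most $6r(z)-7<0$, a contradiction.

The second branch is therefore selected, and $\|4\nabla r(z-R_lu_l)+3\nabla r(z)\|\le1/2$. This forces $\|\nabla r(z-R_lu_l)\|\le7/8$, and so
$$\|z-R_lu_l\|\le2.\tag{8}$$
If $l$ is even, (8) says that $\Gamma_l(x)=0$.

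Now let $l$ be odd. The $y$-block of the gradient gives
$$\|2y/r(y)-\nabla_yH(x)\|\le1/4.\tag{9}$$
Each coordinate of $\nabla_yH$ is at most $1/\sqrt D$ in absolute value. Thus $\|y\|/r(y)\le5/8$, and so $\|y\|\le1$. By (8),
$$\tfrac14u_l^Tz-\tfrac9{40}\|z\|\ge\frac{R-2}{4}-\frac{9(R+2)}{40}>16 .$$
Whenever $\sqrt D\,|y_i|\le8$, entry $l$ therefore exceeds the first term of $h_i$. By $(\ast)$ it is then the unique maximizer, and $(\nabla_yH)_i=s_{l,i}$.

Since $\|y\|\le1$, there are at most $D/64$ other indices $i$. Each contributes at most $4/D$ to $\|\nabla_yH-s_l\|^2$. Hence $\|\nabla_yH-s_l\|\le1/4$. With (9), this gives $y\in Y_l$, so again $\Gamma_l(x)=0$.

In both cases, $A(j+1)\subseteq A(j)\cup\{l\}$ and (a) give
$$\psi_{j+1}(x)-\psi_j(x)\le W_{l+1}(x)-W_l(x)-(2R_l+8)\le-1 .$$
This contradicts $j=j(x)$. ∎

### Proof of Lemma 7

Fix $j>q$. We show that $\psi_j(x)$ is not minimal.

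First, $W_{j+1}(x)\ge-3R$. Indeed, $j+1$ is either $N+1$, or odd, or an even index above $q+1$ whose key is unmatched. In the first case $W_{j+1}=0$, and in the other two (a) applies.

Second, some $l\in A(j)$ is unmatched. If $j=q+1$ or $j$ is even, take $l=j$. Otherwise $j$ is odd and $j\ge q+2$. We then take $l=j-1$, which is even, is at least $q+1$, and belongs to $A(j)$.

Let $k=\nu(l)$ and $\pi=l-2^k$. Then $\pi$ is a multiple of $2^{k+1}$, we have $\pi<j<\pi+2^{k+1}$, and $A(\pi)\subseteq A(j)\setminus\{l\}$. By (b), (c) and $W_{\pi+1}\le0$,
$$\psi_j(x)-\psi_\pi(x)\ge\Gamma_l(x)-(b_j-b_\pi)+W_{j+1}(x)\ge16R\,2^k-12R\,2^k-3R>0 .$$
Hence no $j>q$ attains the minimum. ∎
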